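\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Mean costs under square-wave inputs determine\\ a generic stable analytic control system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A real-analytic control-affine system is switched periodically between two input levels, each of which produces a globally attracting, exponentially stable steady state. Only the mean cost along the periodic trajectory is recorded. Suppose that the eigenvalues at each steady state are rationally independent and that explicit nondegeneracy conditions hold. We prove that the mean cost, as a function of the two switching times, determines the system among all such stable analytic systems of no larger dimension, up to a change of coordinates and a total derivative in the cost. Within the nondegenerate class, and under one more generic condition, it suffices to vary the period at a single generic duty ratio, up to two further elementary symmetries. Without genericity, $n+1$ pulses per period determine the mean costs of attracting periodic responses in dimension $n$. For an adiabatic hydrolysis reactor and almost all pairs of input levels, the mean outlet concentration under square waves determines the rate law among all analytic laws with the same stability property.
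\end{abstract}

\noindent\textbf{Novelty statement.} For analytic systems with globally attracting, exponentially stable steady states:
\begin{itemize}
\item A uniqueness theorem for generic systems that uses only mean values under square waves
\item Identification from one curve, mean cost against period, within a generic class
\item Reconstruction formulas, a bound on the number of indistinguishable nondegenerate systems, and an indistinguishable pair
\item Nonparametric identifiability of a reaction rate law from time-averaged measurements
\end{itemize}

\section{Introduction}\label{intro}

Periodic operation of a process is judged by a time average, such as the mean yield of a reactor. This average is the cost in the isoperimetric problems of~\cite{ZSB,BSZ}, and it is measured in experiments on forced periodic operation~\cite{Fel}. To evaluate it for a switching strategy, one needs the periodic trajectory. Zuyev and Benner~\cite{ZB} constructed this trajectory by simple and Newton-type iterations for systems
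\begin{equation}\label{additive}
\dot x=Ax+g(x)+u(t),\qquad x\in D\subset\R^n,\quad u(t)\in U,
\end{equation}
with a dominant linear part. Expansions for small periods are given in~\cite{BSZ,ZB26}, and expansions for small amplitudes underlie the frequency-domain methods of~\cite{BFG,Pet}. See~\cite{MM,MS} for recent work on mean outputs and nonlinear frequency responses.

These results lead from a model to its periodic response. In practice the nonlinearity is uncertain, and only simple strategies are tested. This raises the opposite question: \emph{if two models predict the same mean cost for the simplest bang-bang strategies, must they agree for all strategies, and must they be the same model?}

Known uniqueness theorems use more data. Sussmann's theorem on minimal realizations~\cite{Sus} uses the output, as a function of time, for all inputs. The universal inputs of~\cite{SW} reduce this to the whole output record for one generic smooth input. Sontag, Wang and Megretski~\cite{SWM} showed that the output records for pulses of variable width identify generic bilinear systems. We know of no such theorem for general nonlinear systems when each periodic experiment returns only its mean value.

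We study the control-affine system
\begin{equation}\label{sys}
\dot x=v(t)f_1(x)+(1-v(t))f_2(x),\qquad x\in D\subset\R^n,
\end{equation}
with measurable inputs $v(t)\in[0,1]$, Carath\'eodory solutions, and running cost $v\ell_1(x)+(1-v)\ell_2(x)$. We call $\Sigma=(D,f_1,f_2,\ell_1,\ell_2)$ a system. Equation~\eqref{additive} has this form when its input varies between two levels $u^{(1)},u^{(2)}$, with $f_k=Ax+g(x)+u^{(k)}$. Our standing assumption is:
\begin{itemize}
\item[(A1)] The maps $f_k,\ell_k$ are real-analytic on the domain $D$, which is forward invariant for every input. For $k=1,2$, the field $f_k$ has a zero $p_k$ that attracts all of $D$ under the flow $\phi_k^t$ of $f_k$, and $f_k'(p_k)$ is Hurwitz.
\end{itemize}
A \emph{square wave} is the input of period $\tau=t_1+t_2$ that equals $1$ on $[0,t_1)$ and $0$ on $[t_1,\tau)$. Under (A1), $\phi_k^t\to p_k$ exponentially in $C^1$ on compact sets. Hence, for large $t_1,t_2$, the map $\phi_2^{t_2}\circ\phi_1^{t_1}$ is a contraction of a fixed ball around $p_2$. Its fixed point defines a periodic trajectory $x(t)$ with mean cost
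\begin{equation}\label{J}
J(t_1,t_2)=\frac1\tau\left(\int_0^{t_1}\ell_1(x(t))\,dt+\int_{t_1}^{\tau}\ell_2(x(t))\,dt\right).
\end{equation}

This function cannot detect a change of coordinates, or a total derivative added to the cost. We therefore call $\Sigma$ and $\tilde\Sigma$ \emph{equivalent} if there are an analytic diffeomorphism $\Psi:\Omega\to\tilde\Omega$ and an analytic function $S$ on $\Omega$ such that
\begin{equation}\label{equiv}
\Psi'f_k=\tilde f_k\circ\Psi,\qquad \tilde\ell_k\circ\Psi=\ell_k+S'f_k,\qquad k=1,2.
\end{equation}
Here $\Omega\subset D$ and $\tilde\Omega\subset\tilde D$ are open, forward invariant for every input, and contain both steady states of the respective system.

Our main result, Theorem~\ref{main}, says that $J$ determines the equivalence class of $\Sigma$ under the nonresonance and nondegeneracy conditions (A2)--(A4) below. The competing system need only satisfy (A1) and have dimension at most $n$. Theorem~\ref{ray} shows that one may even fix the duty ratio $t_1/\tau$, if a further generic condition holds and the competitor is also nondegenerate. A single scalar function of the period then determines two vector fields in $\R^n$, up to equivalence and two elementary symmetries.

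The question is a control analogue of the determination of a cocycle or a metric by periodic data~\cite{Liv,Otal}. The idea of reading a normal form from long periodic orbits near a connecting orbit is borrowed from the inverse problem for billiards~\cite{DKL}. The linearizing coordinates are those of Poincar\'e, extended to the basin of attraction as in~\cite{LM}. The new step is a factorization of the first correction to the mean cost, which separates the dynamics from the cost.

Section~\ref{expansion} derives a convergent expansion of $J$ for large periods. Section~\ref{factor} contains the main theorem, and Section~\ref{duty} treats a fixed duty ratio and genericity. Section~\ref{pulses} drops the genericity assumptions at the price of more switchings. Section~\ref{reactor} applies the results to the reactor of~\cite{ZB}, and Section~\ref{conc} discusses limitations. Two proofs are deferred to the Appendix.

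\emph{Notations.} A prime denotes the derivative, written as a row for scalar functions, and $\partial_i$ is the $i$th partial derivative. A tilde marks objects belonging to $\tilde\Sigma$. We write $\one=(1,\dots,1)^\top$, $s*r=(s_1r_1,\dots,s_nr_n)^\top$, and $e^{t\lambda}=(e^{t\lambda_1},\dots,e^{t\lambda_n})^\top$. The set of combinations of the $\lambda_i$ with nonnegative integer coefficients is $\N\lambda$. A vector is \emph{rationally independent} if its components are linearly independent over $\mathbb Q$. The vectors $\lambda$ and $\mu$ list the eigenvalues of $f_1'(p_1)$ and $f_2'(p_2)$ with multiplicity.

\section{Large-period expansion}\label{expansion}

Under (A1), define
\begin{equation}\label{V}
V_k(x)=\int_0^\infty\bigl(\ell_k(\phi_k^t(x))-\ell_k(p_k)\bigr)\,dt,\qquad W=V_1-V_2 .
\end{equation}
The integral converges uniformly on a complex neighborhood of $p_k$, which every trajectory of $f_k$ enters. So $V_k$ is analytic on $D$, and $V_k'f_k=\ell_k(p_k)-\ell_k$.

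\begin{lemma}\label{cost}
Under (A1),
\[
\tau J(t_1,t_2)=t_1\ell_1(p_1)+t_2\ell_2(p_2)+R(t_1,t_2),\qquad R=W(x(0))-W(x(t_1)).
\]
The function $R$ is bounded for large $t_1,t_2$, and
\[
\lim_{t_2\to\infty}R=W(p_2)-W(\phi_1^{t_1}(p_2)),\qquad
\lim_{t_1\to\infty}R=W(\phi_2^{t_2}(p_1))-W(p_1).
\]
\end{lemma}
\begin{proof}
Insert $\ell_k=\ell_k(p_k)-V_k'f_k$ into~\eqref{J}. The points $x(0)$ and $x(t_1)$ stay in a compact subset of $D$. Moreover, $x(0)\to p_2$ as $t_2\to\infty$, and $x(t_1)\to p_1$ as $t_1\to\infty$.
\end{proof}

If $\lambda$ is rationally independent, there are no resonances, and all eigenvalues lie in the open left half-plane. Poincar\'e's theorem~\cite[\S5]{IY} then gives holomorphic coordinates $\xi=(\xi_1,\dots,\xi_n)$ centered at $p_1$ in which $f_1$ is linear and diagonal. Each $\xi_i$ is unique up to a constant factor. If $\mu$ is rationally independent, there are such coordinates $\eta$ for $f_2$ at $p_2$. The relations
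\begin{equation}\label{lin}
\xi\circ\phi_1^t=e^{t\lambda}*\xi,\qquad \eta\circ\phi_2^t=e^{t\mu}*\eta
\end{equation}
extend $\xi$ and $\eta$ to injective analytic immersions of $D$. We assume that each switching excites all modes:
\begin{itemize}
\item[(A2)] Each of $\lambda$, $\mu$ is rationally independent, and $\xi_i(p_2)\ne0$, $\eta_i(p_1)\ne0$ for all $i$.
\end{itemize}
We normalize by $\xi(p_2)=\eta(p_1)=\one$. Then $\xi$ maps $D$ diffeomorphically onto an open subset $O$ of the real form
\[
\{s\in\C^n:\ s_j=\bar s_i\text{ whenever }\lambda_j=\bar\lambda_i\}
\]
of $\C^n$. Analytic functions on $O$ are identified with their holomorphic extensions near each point. The same applies to $\eta$. Put
\begin{equation}\label{HK}
H=\eta\circ\xi^{-1},\quad K=H^{-1},\quad P=W(p_1)-W\circ\xi^{-1},\quad Q=W\circ\eta^{-1}-W(p_2),
\end{equation}
and $F_0=W(p_2)-W(p_1)$. These functions satisfy
\begin{equation}\label{rel}
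H(0)=K(0)=\one,\quad H(\one)=0,\quad P(0)=Q(0)=0,\quad P\circ K+Q=-F_0 .
\end{equation}

\begin{theorem}\label{series}
Let (A1) and (A2) hold. For small $(s,r)\in\C^n\times\C^n$, the equations
\begin{equation}\label{ab}
a=s*K(b),\qquad b=r*H(a)
\end{equation}
have a unique small solution $(a,b)$. The function
\begin{equation}\label{F}
F(s,r)=F_0+P(a)+Q(b)
\end{equation}
is holomorphic near the origin, and $R(t_1,t_2)=F(e^{t_1\lambda},e^{t_2\mu})$ for all large $t_1,t_2$.
\end{theorem}
\begin{proof}
On a fixed small complex ball, the right-hand side of~\eqref{ab} has norm and Lipschitz constant of order $\|s\|+\|r\|$. Simple iterations therefore converge uniformly to a unique fixed point, which is holomorphic in $(s,r)$. By~\eqref{lin}, the vectors $a=\xi(x(t_1))$ and $b=\eta(x(0))$ solve~\eqref{ab} with $s=e^{t_1\lambda}$, $r=e^{t_2\mu}$, and they are small for large $t_1,t_2$. Lemma~\ref{cost} gives the formula for $R$.
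\end{proof}

To compare two systems, we need to recover $F$ from $R$. Consider a set of complex \emph{exponents} $\omega$, finite in every half-plane $\operatorname{Re}\omega\ge-m$, and nonzero polynomials $q_\omega$. We say that they form an \emph{exponential expansion} of $w(t)$ if, for every $m>0$,
\[
w(t)-\sum_{\operatorname{Re}\omega\ge-m}q_\omega(t)e^{\omega t}=o(e^{-mt})\quad\text{as }t\to\infty .
\]

\begin{lemma}\label{exp}
\begin{itemize}
\item[(a)] A function has at most one exponential expansion.
\item[(b)] Let $Z$ be holomorphic near $0$, and let $\operatorname{Re}\nu_i<0$ for all $i$. Then $Z(e^{t\nu})$ has an exponential expansion with exponents in $\N\nu$. If $\nu$ is rationally independent, the coefficient of $e^{(m_1\nu_1+m_2\nu_2+\cdots)t}$ is the Taylor coefficient of $Z$ with multi-index $(m_1,m_2,\dots)$.
\item[(c)] Under (A1) alone, for each $x\in D$, the functions $W(\phi_1^t(x))$ and $W(\phi_2^t(x))$ have exponential expansions with exponents in $\N\lambda$ and $\N\mu$, respectively.
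\end{itemize}
\end{lemma}
These classical facts are verified in the Appendix.

\section{Factorization method}\label{factor}

Setting $r=0$ or $s=0$ in~\eqref{ab} gives $F(s,0)=F_0+P(s)$ and $F(0,r)=F_0+Q(r)$. We assume that every mode contributes to the cost:
\begin{itemize}
\item[(A3)] $\partial_iP(0)\ne0$ and $\partial_iQ(0)\ne0$ for all $i$.
\end{itemize}
Equivalently, $W'(p_k)$ annihilates no eigenvector of $f_k'(p_k)$, for $k=1,2$.

It remains to find the map $H$, which carries all the nonlinearity of the dynamics. With $K_{ij}=\partial_jK_i(0)$, define on $O$
\begin{equation}\label{EL}
E_i(s)=s_i\,\partial_iP(s)-\partial_iP(\one),\qquad L_j=\sum_{i=1}^nK_{ij}E_i .
\end{equation}
The linear term of $E_i$ at $0$ is $\partial_iP(0)s_i$. So, under (A3), the $E_i$ are linearly independent, and no $L_j$ vanishes identically.

\begin{lemma}\label{fact}
Under (A1) and (A2), the function $G_j(s)=\frac{\partial F}{\partial r_j}(s,0)$ satisfies
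\begin{equation}\label{GHL}
G_j=H_jL_j,\qquad j=1,\dots,n .
\end{equation}
In particular, $G_j$ extends analytically to $O$.
\end{lemma}
\begin{proof}
At $r=0$ we have $a=s$ and $b=0$. Differentiating~\eqref{ab} there gives $\partial b_i/\partial r_j=\delta_{ij}H_j(s)$ and $\partial a_i/\partial r_j=s_iK_{ij}H_j(s)$. Hence
\[
G_j(s)=H_j(s)\Bigl(\partial_jQ(0)+\sum_iK_{ij}\,s_i\,\partial_iP(s)\Bigr).
\]
The last identity in~\eqref{rel} gives $\partial_jQ(0)=-\sum_iK_{ij}\partial_iP(\one)$.
\end{proof}

Both factors in~\eqref{GHL} vanish at $s=\one$, which represents the second steady state. The next lemma shows that it suffices to tell them apart to first order at this point.

\begin{lemma}\label{core}
Let $\Sigma$ and $\tilde\Sigma$ satisfy (A1)--(A3) and have the same $\lambda$, $\mu$, $F$ and steady-state costs $\ell_k(p_k)$. If $\tilde H_j'(\one)$ is proportional to $H_j'(\one)$ for $j=1,\dots,n-1$, then the systems are equivalent.
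\end{lemma}
\begin{proof}
The open set $O_*=O\cap\tilde O$ contains $0$ and $\one$. It is invariant under $s\mapsto e^{t\lambda}*s$ for $t\ge0$, so it is connected. Analytic continuation from $0$ gives
\begin{equation}\label{cont}
\tilde P=P,\qquad \tilde E_i=E_i,\qquad \tilde H_j\tilde L_j=H_jL_j\qquad\text{on }O_* .
\end{equation}
The $j$th column of $K'(0)=H'(\one)^{-1}$ spans the common kernel of the rows $H_i'(\one)$, $i\ne j$. By hypothesis, the last columns of $K'(0)$ and $\tilde K'(0)$ are therefore proportional, so $\tilde L_n=cL_n$ for a constant $c$. Since $L_n\not\equiv0$, we get $H_n=c\tilde H_n$, and evaluation at $0$ gives $c=1$. Now all $n$ pairs of rows are proportional, so the same argument applies to every column. Thus $\tilde H=H$ on $O_*$.

Let $\Omega=\xi^{-1}(O_*)$, $\tilde\Omega=\tilde\xi^{-1}(O_*)$, and $\Psi=\tilde\xi^{-1}\circ\xi$. Then $\tilde\xi\circ\Psi=\xi$ and $\tilde\eta\circ\Psi=\eta$, so $\Psi$ conjugates both vector fields by~\eqref{lin}. Since $\tilde P=P$, the function $\tilde W\circ\Psi-W$ is constant. Therefore $S=V_1-\tilde V_1\circ\Psi$ differs from $V_2-\tilde V_2\circ\Psi$ by a constant. Differentiating along $f_k$ yields $S'f_k=\tilde\ell_k\circ\Psi-\ell_k$ for $k=1,2$.

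Finally, let $x(t)$ and $\tilde x(t)$ be solutions with the same input, starting at $x_0\in\Omega$ and $\Psi(x_0)$. As long as $x(t)\in\Omega$, we have $\xi(x(t))=\tilde\xi(\tilde x(t))$. This equality would persist at a first exit time from $\Omega$, and it would place $x(t)$ in $\Omega$ at that time. So there is no exit, and both sets are forward invariant.
\end{proof}

A competing system inherits the nondegeneracy of $\Sigma$ from the data.

\begin{lemma}\label{inherit}
Let $\Sigma$ satisfy (A1)--(A3). Let $\tilde\Sigma$ satisfy (A1), have dimension $\tilde n\le n$, and have $\tilde J=J$ for all large $t_1,t_2$. Then $\tilde n=n$, the system $\tilde\Sigma$ satisfies (A2) and (A3), and, after renumbering, it has the same $\lambda$, $\mu$, $F$ and $\ell_k(p_k)$ as $\Sigma$.
\end{lemma}
\begin{proof}
By Lemma~\ref{cost}, the steady-state costs agree, $\tilde R=R$, and
\begin{equation}\label{step}
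F_0+P(e^{t\lambda})=\tilde W(\tilde p_2)-\tilde W(\tilde\phi_1^t(\tilde p_2))\quad\text{for large }t.
\end{equation}
By (A3), each $\lambda_i$ is an exponent of the left-hand side. Lemma~\ref{exp} gives $\lambda=M\tilde\lambda$ for a matrix $M$ with nonnegative integer entries. Since $\lambda$ is rationally independent, $\tilde n=n$, the vector $\tilde\lambda$ is rationally independent, and $M$ is nonsingular. If $\tilde\xi_i(\tilde p_2)=0$, the right-hand side of~\eqref{step} would be a power series in the other $n-1$ exponentials, and the $i$th column of $M$ would vanish. Hence $\tilde\xi_i(\tilde p_2)\ne0$. In the same way, $\mu=N\tilde\mu$ and $\tilde\eta_i(\tilde p_1)\neq0$. Thus $\tilde\Sigma$ satisfies (A2).

Let $s^M$ have components $\prod_ks_k^{M_{ik}}$. Applying Lemma~\ref{exp} to $\tilde R=R$, first in $t_1$ and then in $t_2$, we obtain
\begin{equation}\label{mono}
\tilde F(s,r)=F(s^M,r^N).
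\end{equation}
For $c\in\C^n$, the coefficient of the monomial $(s^M)_i$ in $\sum_kc_k\tilde E_k$ is $(Mc)_i\,\partial_iP(0)$. So the $\tilde E_k$ are linearly independent, and $\tilde G_j\not\equiv0$ for every $j$ by Lemma~\ref{fact}. On the other hand, the derivative of the right-hand side of~\eqref{mono} in $r_j$ vanishes at $r=0$ unless some row of $N$ is the $j$th unit vector. Hence $N$ is a permutation matrix. Exchanging the roles of the two levels shows that $M$ is one too. After renumbering, $\tilde F=F$, which also gives (A3) for $\tilde\Sigma$.
\end{proof}

The last condition distinguishes the two factors in~\eqref{GHL}. It is void for $n=1$.
\begin{itemize}
\item[(A4)] For each $j=1,\dots,n-1$, the restrictions of $E_1,\dots,E_n$ to the germ at $\one$ of the complex hypersurface $\{H_j=0\}$ are linearly independent.
\end{itemize}
In other words, $E=(E_1,\dots,E_n)$ maps none of these hypersurfaces into a hyperplane.

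\begin{theorem}\label{main}
Let $\Sigma$ satisfy (A1)--(A3). Consider all systems of dimension at most $n$ that satisfy (A1) and have the same mean cost $J(t_1,t_2)$ as $\Sigma$ for all large $t_1,t_2$.
\begin{itemize}
\item[(i)] These systems have dimension $n$ and form finitely many equivalence classes. There are at most $2^{n-1}$ classes if $\det E'(\one)\ne0$.
\item[(ii)] If $\Sigma$ also satisfies (A4), all of them are equivalent to $\Sigma$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\tilde\Sigma$ be such a system. By Lemma~\ref{inherit} and analytic continuation, it satisfies~\eqref{cont}.

(i) Let $\Gamma_j$ be the nonzero homogeneous term of lowest degree in the Taylor series of $G_j$ at $\one$. By~\eqref{cont}, the nonzero linear form $\tilde H_j'(\one)$ divides $\Gamma_j$. This leaves at most $\deg\Gamma_j$ possibilities for it, up to a factor. By Lemma~\ref{core}, two systems with the same choices for $j=1,\dots,n-1$ are equivalent. The number of classes is therefore at most $\prod_{j<n}\deg\Gamma_j$. If $\det E'(\one)\ne0$, then $L_j'(\one)\ne0$ and $\deg\Gamma_j=2$.

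(ii) Let $j<n$. The product $\tilde H_j\tilde L_j$ vanishes on the germ $\{H_j=0\}$, which is a complex manifold. The factor $\tilde L_j$ is a nontrivial linear combination of the $E_i$, so it does not vanish identically there, by (A4). Hence $\tilde H_j$ does, and $\tilde H_j'(\one)$ is proportional to $H_j'(\one)$. Lemma~\ref{core} applies.
\end{proof}

\begin{remark}\label{all}
Under (A1)--(A4), square waves thus determine the cost of other strategies. Apply the same measurable input to $\Sigma$ and $\tilde\Sigma$, starting at $p_1$ and $\tilde p_1$. By the formula for $S$ in Lemma~\ref{core}, the total costs up to time $T$ differ by $V_1(x(T))-\tilde V_1(\tilde x(T))$. If the input is periodic and both solutions approach periodic trajectories, this difference is bounded. Those trajectories then have the same mean cost.
\end{remark}

\begin{remark}
The proof gives reconstruction formulas. Read $\ell_k(p_k)$, $\lambda$, $\mu$, $P$ and $G_j$ from the expansion of $J$, and continue $P$ and $G_j$ along the curve $e^{t\lambda}$ to $\one$. The rows $H_j'(\one)$ are among the finitely many linear factors of the $\Gamma_j$. They give each $L_j$ up to a constant, and then $H_j=G_j/L_j$ with $H_j(0)=1$. A representative of the equivalence class is
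\[
f_1(s)=\lambda*s,\qquad f_2(s)=H'(s)^{-1}(\mu*H(s)),
\]
with running costs $\ell_1(p_1)+P'(s)f_1(s)$ and $\ell_2(p_2)$.
\end{remark}

\begin{remark}\label{pair}
Condition (A4) cannot be dropped. Let $n\ge2$, and let each of $\lambda,\mu$ be real, negative and rationally independent. Let $C$ be a real symmetric nonsingular matrix with $C\one=\one$ and $C^2\ne I$. Define $\Sigma_C$ on $\R^n$ by
\[
f_1=\lambda*x,\qquad f_2=C^{-1}\bigl(\mu*C(x-\one)\bigr),\qquad \ell_1=\lambda^\top x,\qquad \ell_2=0 .
\]
Then $H(a)=\one-Ca$, $K(b)=\one-C^{-1}b$, $P(a)=\one^\top a$ and $Q(b)=\one^\top b$. Conditions (A1)--(A3) hold, both steady-state costs are zero, and
\[
F(s,r)=-n+\begin{pmatrix}\one\\ \one\end{pmatrix}^{\!\top}
\begin{pmatrix}\operatorname{diag}(s)^{-1}&C^{-1}\\ C&\operatorname{diag}(r)^{-1}\end{pmatrix}^{-1}
\begin{pmatrix}\one\\ \one\end{pmatrix}.
\]
Transposing the block matrix exchanges $C$ and $C^{-1}$. So $\Sigma_C$ and $\Sigma_{C^{-1}}$ have the same $J$. They are not equivalent, because an equivalence preserves $\xi$ and $\eta$, and hence $H$. This is the classical duality of linear systems, which reverses time, combined with the symmetry of a square wave under time reversal. Since $E'(\one)=I$ here, the bound in Theorem~\ref{main}(i) is attained for $n=2$.
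\end{remark}

\section{A fixed duty ratio}\label{duty}

Fix $\alpha\in(0,1)$ and suppose that only the curve
\[
J_\alpha(\tau)=J(\alpha\tau,(1-\alpha)\tau)
\]
is known. Two more operations leave it unchanged. The first adds constants $c_k$ to $\ell_k$ with $\alpha c_1+(1-\alpha)c_2=0$. It does not affect the cost of any periodic input with mean $\alpha$. The second exchanges the two phases:
\begin{equation}\label{swap}
(f_1,f_2,\ell_1,\ell_2)\mapsto(\gamma f_2,\gamma^{-1}f_1,\gamma\ell_2,\gamma^{-1}\ell_1),\qquad \gamma=(1-\alpha)/\alpha .
\end{equation}

The curve does not say directly which phase produced a given exponent. To decide this, call a germ of two scalar variables $(s,r)$ \emph{split} if it equals $\hat P(a)+\hat Q(b)$, where $a=s\hat K(b)$ and $b=r\hat H(a)$, for some holomorphic germs of one variable with $\hat P(0)=\hat Q(0)=0$ and $\hat H(0)=\hat K(0)=1$. The following condition is again void for $n=1$.
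\begin{itemize}
\item[(A5)] No restriction of $P$ to a two-dimensional coordinate plane is split.
\end{itemize}

\begin{theorem}\label{ray}
Let $\Sigma$ satisfy (A1)--(A5). The following holds for all but countably many $\alpha\in(0,1)$. If $\tilde\Sigma$ has dimension at most $n$, satisfies (A1)--(A3), and has $\tilde J_\alpha(\tau)=J_\alpha(\tau)$ for all large $\tau$, then $\tilde\Sigma$ becomes equivalent to $\Sigma$ after the addition of constants as above and, possibly, the exchange~\eqref{swap}.
\end{theorem}
\begin{proof}
Put $\nu=(\alpha\lambda,(1-\alpha)\mu)\in\C^{2n}$. By (A2), a given nontrivial integer relation among the $\nu_i$ holds for at most one $\alpha$. Exclude these countably many values, so that $\nu$ is rationally independent. By Lemma~\ref{cost} and Theorem~\ref{series}, the two systems have the same value of $\alpha\ell_1(p_1)+(1-\alpha)\ell_2(p_2)$, and $F(e^{\tau\nu})=\tilde F(e^{\tau\tilde\nu})$.

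By (A3) and Lemma~\ref{exp}, every $\nu_i$ lies in $\N\tilde\nu$. Hence $\tilde n=n$ and $\tilde\nu$ is rationally independent. Now (A3) for $\tilde\Sigma$ shows that every $\tilde\nu_i$ lies in $\N\nu$. A nonnegative integer matrix with a nonnegative integer inverse is a permutation matrix. So $\tilde\nu$ is a permutation of $\nu$, and $\tilde F$ is obtained from $F$ by the same permutation of the $2n$ variables.

Suppose that $s_i$ corresponds to one of the variables $\tilde s$ and $s_j$ to one of the variables $\tilde r$. Set all other variables to zero. Then $F-F_0$ becomes the restriction of $P$ to the $(s_i,s_j)$ plane, while~\eqref{ab} and~\eqref{F} for $\tilde\Sigma$ show that it is split. This contradicts (A5). The permutation therefore preserves the two groups of variables or exchanges them. After applying~\eqref{swap} if necessary, the systems have the same $\lambda$, $\mu$ and $F$. Adding constants makes their steady-state costs equal, and Theorem~\ref{main}(ii) applies.
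\end{proof}

\begin{remark}
Suppose that, for all $t_1,t_2>0$, each of the two systems has a unique periodic trajectory and that this trajectory has no multiplier equal to $1$. The implicit function theorem then makes the mean costs analytic for all $t_1,t_2>0$. In that case, any interval of periods suffices in Theorem~\ref{ray}, and any open set of switching times suffices in Theorem~\ref{main}.
\end{remark}

The assumptions are generic for systems~\eqref{additive}, even with a cost that depends only on the state.

\begin{theorem}\label{generic}
In~\eqref{additive}, let $g$ be analytic and $U\subset\R^n$ be open and convex. Assume that $D$ is forward invariant for all inputs with values in $U$, and that every constant $u\in U$ has a globally attracting steady state $p(u)$ with Hurwitz Jacobian. Assume also that the eigenvalues at one of these steady states are rationally independent. Then (A2) holds for almost all $(u^{(1)},u^{(2)})\in U\times U$.

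For each such pair there is a degree $N$ with the following property. For every analytic $\ell$, the cost $\ell_1=\ell_2=\ell+q$ satisfies (A3)--(A5) for all polynomials $q$ of degree at most $N$ outside a proper algebraic subset.
\end{theorem}
The proof, given in the Appendix, shows that perturbations of the cost move the jets of $W$ at both steady states freely.

\section{Inputs with several pulses}\label{pulses}

Without (A2)--(A5), a standard argument of realization theory gives a substitute for Remark~\ref{all}. Call an interval on which $v=0$ a \emph{pulse}. Consider a finite train of pulses followed by a rest at $v=1$ of length $T$, repeated periodically. For large $T$, the contraction argument of Section~\ref{intro} gives a unique periodic trajectory starting near $p_1$. Put $h=\ell_2+V_1'f_2$. Along every solution of~\eqref{sys},
\begin{equation}\label{h}
v\ell_1+(1-v)\ell_2+\frac{d}{dt}V_1=v\,\ell_1(p_1)+(1-v)h .
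\end{equation}

\begin{theorem}\label{many}
Let $\Sigma$ and $\tilde\Sigma$ satisfy (A1) and have dimensions at most $n$. Suppose that their mean costs agree for every train of at most $n+1$ pulses and all sufficiently long rests. Then $h(x(t))=\tilde h(\tilde x(t))$ along the solutions starting at $p_1$ and $\tilde p_1$, for every input. The mean costs agree for every periodic input under which both solutions approach periodic trajectories.
\end{theorem}
\begin{proof}
Integrate~\eqref{h} over a period and let $T\to\infty$. This gives $\ell_1(p_1)=\tilde\ell_1(\tilde p_1)$. It also shows that $\int(1-v)(h(x)-\tilde h(\tilde x))\,dt=0$ over every train of at most $n+1$ pulses, for the solutions starting at $p_1$ and $\tilde p_1$. Differentiate with respect to the length of the last pulse. It follows that $h(x)-\tilde h(\tilde x)$ vanishes at all points reached from $(p_1,\tilde p_1)$ by at most $2n$ arcs of the fields $(f_k,\tilde f_k)$.

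By Nagano's theorem~\cite{Nag}, the orbit of this point is a connected analytic immersed manifold, of some dimension $m\le2n$, on which these fields satisfy the Lie rank condition. By Krener's theorem~\cite{Kre}, the points reached by at most $m$ arcs contain an open subset of the orbit. So $h-\tilde h$ vanishes on the whole orbit. This proves the first assertion for piecewise constant inputs with values in $\{0,1\}$. These are weak-$*$ dense among all inputs on a bounded interval, so the general case follows by continuity of solutions. The second assertion follows by averaging~\eqref{h}.
\end{proof}

\begin{remark}
The number of pulses must grow linearly with $n$. Take $\dot x_i=-ix_i+v$, $i=1,\dots,n$. On each arc of a periodic trajectory with $N$ pulses, the state is a rational function of $2N+1$ variables of the form $e^{-t}$. If $2N+1<n$, a nonzero polynomial $q$ vanishes on all these trajectories. Trains of $N$ pulses then cannot distinguish the costs $q^2$ and $0$. Some longer train does, because the set reachable from $p_1$ has interior points.
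\end{remark}

\section{A chemical reaction model with an unknown rate law}\label{reactor}

Consider an adiabatic stirred tank reactor with concentration $c$, temperature $\theta$ and analytic rate law $\rho$:
\begin{equation}\label{cstr}
\dot c=-c-\rho(c,\theta)+u_1,\qquad \dot\theta=-\theta+\beta\rho(c,\theta)+u_2,\qquad D=(0,\infty)^2 .
\end{equation}
The cost is the outlet concentration, $\ell_1=\ell_2=c$. After a shift of the state and the input, the hydrolysis model of~\cite{ZSB,BSZ,ZB} has
\begin{equation}\label{arr}
\rho=c\,\chi(\theta),\quad \chi(\theta)=k_1e^{-\varkappa/\theta},\quad k_1=5.819\cdot10^7,\quad \varkappa=17.77,\quad \beta=8.99\cdot10^5/k_1,
\end{equation}
and its input box $U$ is contained in $[0.31,3.915]\times[0.915,1.05]$. (The kinetic constants multiply the Arrhenius term, as is needed for the reference state of~\cite{ZB} to be an equilibrium.)

\begin{theorem}\label{chem}
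Fix $\beta$ and two input levels, and let the reactor~\eqref{cstr} satisfy (A1)--(A3). Let $\tilde\rho$ be any analytic rate law on $D$ for which (A1) holds at the same levels. If the two reactors have the same mean outlet concentration for all square waves with large $t_1,t_2$, then $\tilde\rho=\rho$.

For the model~\eqref{arr}, conditions (A1)--(A3) hold for almost all pairs of levels in $U$.
\end{theorem}
\begin{proof}
Write $x=(c,\theta)^\top$, $w=(1,-\beta)^\top$, $z(x)=\theta+\beta c$ and $d=u^{(1)}-u^{(2)}$. Then $f_k=-x-\rho(x)w+u^{(k)}$ and $z(w)=0$. The eigenvalues of $f_k'$ are $-1$ and $\sigma=-1-\rho'w$, the latter with eigenvector $w$.

\emph{Uniqueness.} Lemma~\ref{inherit} applies. Number the eigenvalues so that $\lambda_1=\mu_1=-1$. Since $\dot z=-z+z(u)$, in both reactors
\[
\xi_1=\frac{z(u^{(1)})-z}{z(d)},\qquad \eta_1=1-\xi_1,
\]
where $z(d)\ne0$ by (A2). Thus $\tilde H_1=H_1$, and Lemma~\ref{core} gives $\Psi$ and $S$ as in~\eqref{equiv}, with $z\circ\Psi=z$. So $\Psi(x)=x+\psi(x)w$ for a scalar function $\psi$. Now~\eqref{equiv} yields $\psi'd=0$ and $\psi=S'f_1=S'f_2$. In particular, $S'd=0$. Differentiating $\psi=S'f_1$ along $d$ gives
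\[
(\rho'd)(S'w)=0 .
\]
If $\rho'd\equiv0$, then $\phi_1^t(p_2)=p_1-e^{-t}d$. This would make $e^{\lambda_2t}=\xi_2(\phi_1^t(p_2))$ a power series in $e^{-t}$, although $\lambda_2$ is irrational. Hence $S'w\equiv0$. As $d$ and $w$ are linearly independent, $S$ is constant and $\psi=0$. So $\tilde\rho=\rho$ on $\Omega$, and on $D$ by analyticity.

\emph{Condition (A1) for~\eqref{arr}.} The domain $D$ is forward invariant, and every solution enters and stays in the convex set $\{0<c\le3.92,\ \theta\ge0.91\}$. On this set,
\[
\sigma=-1-\chi(\theta)\bigl(1-\beta\varkappa c/\theta^2\bigr),\qquad \beta\varkappa c\le1.08 .
\]
For $\theta\ge1.04$ we get $\sigma\le-1$. For $\theta\le1.04$ we have $\chi<2.22$ and $\beta\varkappa c/\theta^2-1<0.31$, so $\sigma<-0.3$. In the coordinates $(z,c)$ the Jacobian is triangular, with diagonal entries $-1$ and $\sigma$ and a bounded off-diagonal entry. By the mean value theorem, any two solutions with the same input converge to each other. For constant $u$ a steady state exists, because on the invariant line $z=z(u)$ the derivative $\dot c$ changes sign between $c=0$ and $c=u_1$. This proves (A1).

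\emph{Condition (A2).} The map $u\mapsto p(u)$ is a local diffeomorphism on $\operatorname{int}U$, and $\sigma$ is analytic and nonconstant. So $\sigma(p(u))$ takes irrational values, and Theorem~\ref{generic} gives (A2) for almost all pairs.

\emph{Condition (A3).} Let $V(x,u)$ be the function~\eqref{V} for the constant input $u$. It is analytic on $D\times\operatorname{int}U$, and
\[
V_x(x,u)\bigl(-x-\rho(x)w+u\bigr)=c(p(u))-c .
\]
Fix $u^{(1)}$ with irrational $\sigma(p_1)$, and let $e_1,e_2$ be eigenvectors of $f_1'(p_1)$. Differentiation at $(p_1,u^{(1)})$ gives
\[
\sigma V_xw=-1,\quad
(\lambda_i+\lambda_j)V_{xx}(e_i,e_j)=(V_xw)\rho''(e_i,e_j),\quad
\lambda_iV_{xu}(e_i,e_j)=-V_{xx}(e_i,e_j).
\]
Since $\det\rho''=-(\chi')^2\ne0$, for each $i$ there is a $j$ with $V_{xu}(e_i,e_j)\ne0$. Thus
\[
W'(p_1)e_i=V_x(p_1,u^{(1)})e_i-V_x(p_1,u^{(2)})e_i
\]
is a nonconstant analytic function of $u^{(2)}$, and it is nonzero almost everywhere. The same argument at $p_2$ and Fubini's theorem complete the proof.
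\end{proof}

No parametric form is imposed on $\tilde\rho$. Although the experiments use only two input levels, they determine the right-hand side of~\eqref{cstr}. They therefore determine the isoperimetric problem of~\cite{ZSB,BSZ} on the whole box $U$.

\section{Conclusions and future work}\label{conc}

For stable analytic systems satisfying (A2)--(A4), the mean costs of strategies with two switchings per period determine the dynamics and the cost up to equivalence. With (A5), and within the nondegenerate class, one curve of mean cost against period does so, up to the two symmetries of Section~\ref{duty}. Remark~\ref{pair} shows that some nondegeneracy condition beyond (A1)--(A3) is necessary.

These are uniqueness theorems for exact data. The reconstruction separates exponentials and uses analytic continuation, and we give no estimate of its sensitivity to measurement errors. Such estimates for finitely many coefficients are the natural next step. It also remains open to classify the indistinguishable systems when (A4) fails, and to decide whether (A2) and (A3) are needed for the competing system in Theorem~\ref{ray}.

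\appendix
\section{Appendix}

\emph{Proof of Lemma~\ref{exp}.}
(a) The difference of two partial sums at level $m$ is a finite sum $\sum q_\omega(t)e^{\omega t}$ with $\operatorname{Re}\omega\ge-m$, and it is $o(e^{-mt})$. Suppose that it is nonzero. Let $\omega_0$ be the largest real part that occurs, and let $k$ be the largest degree among the corresponding polynomials. Division by $t^ke^{\omega_0t}$ shows that a nonzero trigonometric sum tends to zero. This is impossible, since its mean square is positive.

(b) Substitute $e^{t\nu}$ into the Taylor polynomial of $Z$ of degree $N$. The remainder is $O(e^{-N\delta t})$, where $\delta>0$ does not depend on $N$. If $\nu$ is rationally independent, distinct multi-indices give distinct exponents.

(c) By the Poincar\'e--Dulac theorem~\cite[\S5]{IY}, a holomorphic vector field with Hurwitz linear part is locally holomorphically conjugate to a polynomial field containing only resonant terms. This normal form is triangular, and its solutions have components $q_i(t)e^{\lambda_it}$ with polynomials $q_i$. Every trajectory eventually stays in the domain of the conjugacy. Substitute these components into the Taylor series of $W$ and argue as in (b). The case of $f_2$ is identical. \hfill$\square$

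\medskip
\emph{Proof of Theorem~\ref{generic}.}
By the implicit function theorem, $p(u)$ is an analytic local diffeomorphism. For $m\in\mathbb Z^n\setminus\{0\}$, consider the product of the sums $\sum_im_i\lambda_{\pi(i)}(u)$ over all permutations $\pi$, where $\lambda_i(u)$ are the eigenvalues at $p(u)$. This product is a symmetric polynomial in the eigenvalues, so it is analytic in $u$. By assumption it is not identically zero. Hence the eigenvalues are rationally independent for almost all $u$.

For such a level $u^{(1)}$, each $\xi_i\circ p$ is a nonzero analytic function on $U$. So $\xi_i(p_2)\ne0$ for almost all $u^{(2)}$. The linearizing maps can be chosen measurably in the level, because their Taylor coefficients are obtained recursively from those of the field. The symmetric argument and Fubini's theorem give (A2) for almost all pairs.

Fix such a pair and put $d=f_1-f_2=u^{(1)}-u^{(2)}\ne0$. Let $\Lambda\ell$ be the collection of all derivatives of $W$ of orders $1,\dots,m$ at $p_1$ and $p_2$, for the cost $\ell_1=\ell_2=\ell$ and $m=\max(6,n+1)$. We claim that the linear map $\Lambda$ is onto.

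Let $\Delta\subset D$ be a compact neighborhood of the closure of the two trajectories $\phi_1^t(p_2)$ and $\phi_2^t(p_1)$, $t\ge0$. Take a smooth function $\varphi$ with arbitrarily prescribed derivatives at $p_1$ and $p_2$. Choose a smooth compactly supported $\zeta$ equal to $\varphi'f_2$ on $\Delta$. Integration along $d$ gives a smooth $Z$ with $Z'd=\zeta$. For the smooth cost
\[
\ell=Z'f_1=Z'f_2+\zeta,
\]
formula~\eqref{V} gives $V_1=-Z$ and $V_2=-Z-\varphi$ near $p_1$ and $p_2$, up to additive constants. So $W=\varphi+\mathrm{const}$ there, which proves the claim for smooth costs.

The derivatives of the flows decay exponentially along the trajectories in question. Hence $\Lambda$ is continuous in the $C^m(\Delta)$ norm. Smooth functions can be approximated by polynomials in this norm, and the target space is finite-dimensional. Therefore $\Lambda$ is already onto for polynomials of some degree at most $N$.

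It now suffices to show that each of (A3)--(A5) follows from the nonvanishing of finitely many nonzero polynomials in these derivatives. We may use complex values of the derivatives to check that a polynomial is nonzero. For (A3), the polynomials are nonzero linear forms.

For (A4), let $n\ge2$, and use the coordinates $y_i=\log s_i$ near $\one$. Then $E_i=\partial P/\partial y_i$ up to a constant. Choose a smooth holomorphic curve through $\one$ in $\{H_j=0\}$. A linear change of $y$ only recombines the $E_i$, so we may write the curve as $y_i=\omega_i(y_1)$, $i\ge2$. Form the matrix of the coefficients of $y_1,\dots,y_1^n$ in the restrictions of $E_1,\dots,E_n$ to this curve. Its determinant is a polynomial in the derivatives of $P$ of orders at most $n+1$, and its nonvanishing implies the required independence. For
\[
P=y_1^2+\sum_{i=2}^ny_1^i\bigl(y_i-\omega_i(y_1)\bigr),
\]
the restrictions are $2y_1+O(y_1^2),\,y_1^2,\dots,y_1^n$, and the determinant equals $2$.

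For (A5), a germ of two variables has $27$ Taylor coefficients of orders $1,\dots,6$. For a split germ, they are polynomials in $22$ parameters: six coefficients each of $\hat P$ and $\hat Q$, and five each of $\hat H$ and $\hat K$. They therefore satisfy a nontrivial polynomial equation. Condition (A5) holds whenever this equation fails on every coordinate plane. \hfill$\square$

\end{document}
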